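# A Short Proof of Glad's Local Convergence Theorem for Multiplier Methods with DFP Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glad's local convergence theorem concerns an augmented Lagrangian method that updates the multipliers before every full Davidon-Fletcher-Powell (DFP) step. A short, self-contained proof is given under his assumptions: regular second order conditions, a Hessian that is Lipschitz at the solution, a large enough penalty parameter, and a good initial point and matrix. Two one-step estimates show that a single function decreases. This gives linear convergence and, for the Newton-type multiplier rule, superlinear convergence.

**Contents.** 1. Introduction. 2. Discussion of local convergence. 3. Comparison with earlier proofs. 4. Conclusions. 5. References. 6. Appendix.

## 1. INTRODUCTION

The problem considered is

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,$$

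where $x\in\mathbb R^n$ and $g(x)\in\mathbb R^m$. Its augmented Lagrangian is

$$F(x,u)=f(x)+u^Tg(x)+\tfrac c2\,g(x)^Tg(x).$$

Glad (1975) analysed an algorithm that alternates an update of $u$ with one DFP step on $F(\cdot,u)$; see also Glad (1979). His main result consists of Theorems 1, 3 and 4 of his section 2. Assume conditions (i)-(iv) below, a large enough $c$, and a good initial point and matrix. Then a smooth multiplier rule that is exact at the solution gives linear convergence, and a Newton-type rule gives superlinear convergence of $(x,u)$. His separate global result, for a different algorithm, is not treated here.

Related theorems are due to Han (1976) and Tapia (1977). Superlinear convergence of $x$ alone was studied by Boggs, Tolle and Wang (1982), Fontecilla, Steihaug and Tapia (1987), and Stoer and Tapia (1987).

The established proof follows Broyden, Dennis and Moré (1973) and Dennis and Moré (1974), and has four stages. A bounded deterioration inequality is derived for the matrices. An induction gives linear convergence. A second pass through the iterations shows that the matrices become accurate along the steps. A characterization theorem then gives the superlinear rate.

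The proof below makes one pass and quotes no result on quasi-Newton methods. It is given in section 2. Section 3 compares it with earlier proofs and credits the ideas it borrows.

## 2. DISCUSSION OF LOCAL CONVERGENCE

### 2.1 Assumptions on the problem

Subscripts $x$ denote derivatives, and $|\cdot|$ is the Euclidean norm or the induced matrix norm. Let $L=f+u^Tg$, and for a solution $\bar x$ with multiplier $\bar u$ put

$$A=g_x(\bar x),\qquad H=F_{xx}(\bar x,\bar u)=L_{xx}(\bar x,\bar u)+cA^TA .$$

The assumptions are Glad's.

(i) $f$ and $g$ are of class $C^2$ near $\bar x$.

(ii) $g(\bar x)=0$, $L_x(\bar x,\bar u)=0$, and $A$ has rank $m$.

(iii) $z^TL_{xx}(\bar x,\bar u)z>0$ whenever $Az=0$ and $z\ne0$.

(iv) $|F_{xx}(x,u)-H|\le K(|x-\bar x|+|u-\bar u|)$ near $(\bar x,\bar u)$, for some $K$.

The matrix $H$ is positive definite for all large $c$. Otherwise there would be unit vectors $z$ with $z^THz\le0$ for arbitrarily large $c$, and a limit point of these would violate (iii).

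Glad also admits inequality constraints with strict complementarity. Before stating his local theorems he reduces to the present form, by treating the active constraints as equalities and dropping the others. The setting is therefore the same as his.

### 2.2 The algorithm

One iteration of Glad's algorithm A2 maps a point $x$ and a symmetric matrix $B$ to $x_+$ and $B_+$. First a multiplier is computed by one of two rules:

$$\text{(a)}\quad u_+=h(x),\qquad\qquad \text{(b)}\quad u_+=(g_xB^{-1}g_x^T)^{-1}(g-g_xB^{-1}f_x^T)-cg .$$

In (a), $h$ is a fixed function with $|h(x)-\bar u|\le\ell|x-\bar x|$ near $\bar x$. This includes every $C^1$ function with $h(\bar x)=\bar u$. In (b), the functions are evaluated at $x$. This is Glad's formula (II); the extra minus sign in the statement of his Theorem 3 is a misprint. Next,

$$Bs=-F_x^T(x,u_+),\qquad x_+=x+s,\qquad y=F_x^T(x_+,u_+)-F_x^T(x,u_+),\tag{1}$$

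$$B_+=D(B,s,y):=\Big(I-\frac{ys^T}{y^Ts}\Big)B\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts}.$$

The last line is the DFP formula in product form. Since $F_x^T(x,u_+)=f_x^T+g_x^T(u_++cg)$, rule (b) makes the step satisfy

$$g(x)+g_x(x)s=0.\tag{2}$$

The errors are written

$$e=x-\bar x,\qquad w=u_+-\bar u,\qquad E=B-H,\qquad \theta=|Es|/|s| ,$$

and similarly $e_+$ and $E_+$. If $s=0$, put $B_+=B$ and $\theta=0$. In all cases $\theta\le|E|$. A subscript $k$ denotes the iteration number.

### 2.3 Estimates for one iteration

In this subsection (i)-(iv) hold and $c$ is fixed, with $H$ positive definite. Constants, including those in $O(\cdot)$, do not depend on $x$ or $B$. Put $\rho=\ell\,|H^{-1}A^T|$ for rule (a) and $\rho=0$ for rule (b).

**Lemma 1.** *Suppose that $u_+$ and $s$ are defined and that $|e|$ and $\theta$ are small enough. Then $s=O(|e|)$, $w=O(|e|)$ and, for a constant $C_1$,*

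$$|e_+|\le\big(\rho+C_1(\theta+|e|)\big)|e|.\tag{3}$$

*For rule (b) the left side may be replaced by $|e_+|+|w|$.*

**Proof.** Since $F$ is affine in $u$, (ii) and (iv) give

$$F_x^T(x,u_+)=F_x^T(x,\bar u)+g_x^T(x)w=He+g_x^T(x)w+O(|e|^2).$$

With $B=H+E$ and $e_+=e+s$, equation (1) becomes

$$He_++g_x^T(x)w=-Es+O(|e|^2).\tag{4}$$

For rule (a), $|w|\le\ell|e|$. Hence $g_x^T(x)w=A^Tw+O(|e|^2)$, and multiplying (4) by $H^{-1}$ gives

$$|e_+|\le\rho|e|+O(\theta|s|+|e|^2).$$

For rule (b), equation (2) and the expansion $g(x)=g_x(x)e+O(|e|^2)$ give $g_x(x)e_+=O(|e|^2)$. Together with (4), this is a linear system for $(e_+,w)$ with matrix

$$\begin{pmatrix}H&g_x^T(x)\\ g_x(x)&0\end{pmatrix}.$$

This matrix is nonsingular at $\bar x$. Indeed, $Hz+A^Tv=0$ and $Az=0$ imply $z^TL_{xx}z=z^THz=0$, so $z=0$ by (iii) and $v=0$ by (ii). Its inverse is therefore bounded near $\bar x$, and

$$|e_+|+|w|=O(\theta|s|+|e|^2).$$

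For either rule, $|s|\le|e|+|e_+|\le O(|e|)+O(\theta)|s|$, so $s=O(|e|)$ when $\theta$ is small. Inserting this in the two bounds proves the lemma. ∎

Let $\|X\|$ be the Frobenius norm of $H^{-1/2}XH^{-1/2}$, and put $\gamma=|H|^{-2}$. The next proof shows that, in a suitable basis and up to an error $O(|e|)$, the DFP formula erases one row and one column of $E$.

**Lemma 2.** *If $|e|$ and $\|E\|$ are small enough, the iteration is well defined and, for a constant $C_2>0$,*

$$\|E_+\|^2\le\|E\|^2-\gamma\theta^2+C_2|e|.\tag{5}$$

**Proof.** Here $B$ is positive definite and $g_x(x)$ has rank $m$. So $u_+$ and $s$ are defined, and Lemma 1 applies. The case $s=0$ is trivial. Otherwise Lemma 1 and (iv) give

$$y-Hs=\int_0^1\big(F_{xx}(x+ts,u_+)-H\big)s\,dt=O(|e|\,|s|).$$

Dividing $s$ and $y$ by $|s|$ changes neither $D$ nor $\theta$, so assume $|s|=1$.

The function $D$ is smooth on the open set where $y^Ts>0$. That set contains the compact set $\{(H,s,Hs):|s|=1\}$, so $D$ is defined and has a bounded derivative within a fixed distance of the latter. Thus $B_+$ is defined and equals $D(B,s,Hs)+O(|e|)$. Subtracting $D(H,s,Hs)=H$ gives

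$$E_+=Q^TEQ+O(|e|),\qquad Q=I-\frac{ss^TH}{s^THs}.\tag{6}$$

Choose a basis with $v_i^THv_j=\delta_{ij}$ and $v_1=s/\sqrt{s^THs}$. The vectors $H^{1/2}v_i$ are orthonormal, so $\|X\|^2=\sum_{i,j}(v_i^TXv_j)^2$. Also $Qv_1=0$ and $Qv_j=v_j$ for $j>1$. Passing from $E$ to $Q^TEQ$ therefore deletes the terms with $i=1$ or $j=1$ and leaves the others unchanged. Hence

$$\|E\|^2-\|Q^TEQ\|^2\ \ge\ \sum_i(v_i^TEv_1)^2=\frac{|H^{-1/2}Es|^2}{s^THs}\ \ge\ \gamma\theta^2 .$$

Since $E$ and $e$ are bounded, (6) gives $\|E_+\|^2=\|Q^TEQ\|^2+O(|e|)$, and (5) follows. ∎

### 2.4 Linear and superlinear convergence

**Theorem 1.** *Assume (i)-(iv) and let $0<r<1$. For rule (a), take any $c$ above a threshold $c_0$ that depends on $r$, $\ell$ and the problem. For rule (b), take any $c$ that makes $H$ positive definite.*

*Then there is an $\varepsilon>0$ with the following property. If $|x_0-\bar x|\le\varepsilon$ and $B_0$ is symmetric with $|B_0-H|\le\varepsilon$, all iterations are well defined, and*

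$$|x_{k+1}-\bar x|\le r\,|x_k-\bar x|,\qquad u_k\to\bar u,\qquad \sum_k\theta_k^2<\infty .$$

*For rule (b) there are also numbers $\eta_k\ge0$ with $\sum_k\eta_k^2<\infty$ and*

$$|x_{k+1}-\bar x|+|u_{k+1}-\bar u|\le\eta_k\,|x_k-\bar x| .\tag{7}$$

*In particular, for rule (b) both $x_k$ and $(x_k,u_k)$ converge Q-superlinearly.*

**Proof.** The first step is to check that $\rho<r$. For rule (b) this is trivial. For rule (a), fix $c_1$ and $\mu>0$ with $L_{xx}(\bar x,\bar u)+c_1A^TA\succeq\mu I$, and let $t=c-c_1>0$. If $v=H^{-1}A^Tz$, then

$$\mu|v|^2+t|Av|^2\le v^THv=z^TAv\le t|Av|^2+\frac{|z|^2}{4t}.$$

Thus $\rho\le\ell/\sqrt{4\mu t}$, which is less than $r$ for $c>c_0:=c_1+\ell^2/(4\mu r^2)$.

Now define

$$V=\|E\|^2+\frac{C_2}{1-r}\,|e| .$$

Since $\theta\le|E|$, there is a $\delta>0$ such that, whenever $V\le\delta$, both lemmas apply and (3) gives $|e_+|\le r|e|$. In that case (5) gives

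$$V_+\ \le\ \|E\|^2-\gamma\theta^2+C_2|e|+\frac{C_2\,r}{1-r}|e|\ =\ V-\gamma\theta^2.\tag{8}$$

Choose $\varepsilon$ so that $V_0\le\delta$. By (8), $V_k\le\delta$ for all $k$, and $\gamma\sum_k\theta_k^2\le V_0$. So every iteration is defined and $|e_{k+1}|\le r|e_k|$. Lemma 1 gives $u_k\to\bar u$ and, for rule (b), inequality (7) with $\eta_k=C_1(\theta_k+|e_k|)$. ∎

**Corollary.** *For rule (b) in Theorem 1, put $S=\sum_j\eta_j^2$. Then $|x_k-\bar x|\le(S/k)^{k/2}|x_0-\bar x|$ for $k\ge1$.*

**Proof.** Iterate (7) and apply the arithmetic-geometric mean inequality to $\eta_0^2,\dots,\eta_{k-1}^2$. ∎

Theorem 1 contains Glad's Theorems 1 and 3, the corollary to his Theorem 2, and the superlinear convergence that he deduces from them.

His Theorem 4 is worded conditionally, for any run with $\theta_k\to0$. Convergence to $\bar x$ is implicit there, since it is a hypothesis of the Dennis-Moré theorem that he applies. This version needs no new argument.

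**Theorem 2.** *Assume only (i)-(iii), and let $c$ be arbitrary. If a well defined run with rule (b) has $x_k\to\bar x$ and $\theta_k\to0$, then*

$$|x_{k+1}-\bar x|+|u_{k+1}-\bar u|=o(|x_k-\bar x|).$$

**Proof.** For rule (b), the proof of Lemma 1 does not use the definiteness of $H$. It uses (iv) only for the remainder in (4), which is $o(|e|)$ without (iv). The same proof therefore gives $|e_+|+|w|=O(\theta|e|)+o(|e|)$. ∎

## 3. COMPARISON WITH EARLIER PROOFS

The table shows what replaces each part of Glad's argument.

| Task | Glad (1975) | Section 2 |
|---|---|---|
| Matrix estimate | Lemma quoted from Dennis and Moré, and a second lemma adapting it | Smoothness of $D$, and deletion of a row and a column |
| Effect of the multiplier | Implicit function, matrix inversion identity, expansion in $1/c$ | Equation (4), and one quadratic inequality |
| Staying near the solution | Two coupled recursions | Inequality (8) |
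| $\theta_k\to0$ | Theorem quoted from Dennis and Moré | Inequality (8) again |
| Superlinear rate | Characterization quoted from Dennis and Moré | Lemma 1, already needed for the linear rate |

The later treatments known to me improve single stages but keep the stages separate.

- Stoer and Tapia (1987) give a short derivation of the characterization of superlinear convergence in $x$. This is the last stage only.
- Byrd and Nocedal (1989) use a trace and determinant function for unconstrained BFGS. Their superlinear argument takes summability of the errors as an input.
- Jin and Mokhtari (2023) give a complete unconstrained analysis in the norm used here. They split the DFP error into four kinds of terms, estimate each, prove linear convergence, and then derive the superlinear rate. They obtain explicit constants, which the compactness step in Lemma 2 does not provide.

Several ingredients of section 2 come from earlier work.

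- The projection inequality in Lemma 2 goes back to Broyden, Dennis and Moré (1973). It appears as Lemma 3.3 in the arXiv version of Jin and Mokhtari (2023).
- The comparison of an update with the ideal one, in which $y=Hs$, is a device I recall from Griewank and Toint (1982); see also Gao and Goldfarb (2018).
- For rule (b), Lemma 1 is a quantitative form of the usual sufficiency argument in the characterization theorems.
- A function of the same form as $V$ was used by Kovalev, Gower, Richtárik and Rogozin (2020) for randomized BFGS with exact Hessian products. There the random directions make it contract in expectation.
- Rates of the form $(S/k)^{k/2}$ were obtained for unconstrained problems by Rodomanov and Nesterov (2022) and Jin and Mokhtari (2023).

The contribution here is the way these pieces are combined. For the deterministic method, $V$ does not have to contract by a fixed factor. It falls by at least $\gamma\theta^2$, and by Lemma 1 the same $\theta$ controls the next error.

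## 4. CONCLUSIONS

Under (i)-(iv), Glad's local theorem follows from the one-step estimates (3) and (5), added with suitable weights. For rule (b), the same argument shows that any $c$ making $H$ positive definite is enough, that $x_k$ itself converges superlinearly, and that its error ratios are square summable. As in the original theorem, the size of the starting neighbourhood is not computed. It depends on $c$, and the appendix shows that this cannot be avoided in general.

## 6. APPENDIX

**Example where the neighbourhood must shrink as $c$ grows.** Glad's Theorem 1 introduces $c_0$ and the radii together, although his proof chooses the radii after $c$. The statement has to be read in the order of the proof, as it is in Theorem 1 above.

Write $x=(\xi,\zeta)$ and take

$$f=\tfrac12(\xi^2+\zeta^2),\qquad g=\xi+\tfrac12\zeta^2,\qquad h\equiv0 .$$

Conditions (i)-(iv) hold with $\bar x=0$, $\bar u=0$ and $H=\operatorname{diag}(1+c,\,1)$. Start from $x_0=(0,t)$ with $t\neq0$, and $B_0=H$. The second component of $x_1$ is $-ct^3/2$, so $|x_1|>|x_0|$ as soon as $c>2/t^2$. Hence no single radius works for all large $c$.
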